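# Select with Care: The Generalization Error of Every Mini-Batch Schedule on Nonconvex Losses

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine, up to absolute constants, the worst-case generalization error of mini-batch Gradient Descent (GD) on Lipschitz and smooth nonconvex losses. The result covers every data-independent batch schedule, deterministic or random, every horizon, and all step sizes up to the inverse smoothness constant. The error is proportional to the average of $\log(1+\Lambda_i)$, where $\Lambda_i$ is an explicit influence that the schedule gives to the $i$-th example. A single learning problem attains the lower bound for all schedules at once. This extends the matching convex bounds of Nikolakakis, Karbasi and Kalogerias to any amount of negative curvature, improves their nonconvex upper bound, and supplies the lower bound they left open. Unlike in the convex case, the schedule matters, and full-batch GD is the worst choice. For nonnegative smooth losses without a Lipschitz assumption, we show that full-batch GD is polynomially worse than one-pass SGD.

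**Keywords:** Generalization Error, Batch Schedules, Minimax Bounds, Smooth Nonconvex Optimization

## 1 Introduction

Gradient-based training has to decide which examples to use at each step. Nikolakakis, Karbasi and Kalogerias [1] proved that for $L$-Lipschitz, $\beta$-smooth convex losses this decision does not affect the worst-case generalization error. With $n$ examples and step sizes $\eta_1,\dots,\eta_T$, the error is of order $L^2\sum_t\eta_t/n$ for all data-independent schedules. For nonconvex losses and $\eta_t=c/(\beta t)$ they obtained the upper bound $O(T^c/n)$. They left two questions open: a lower bound for this class, and the optimality of schedules other than full-batch GD for non-Lipschitz losses.

We study these questions schedule by schedule. Let $I_t$ be the set of indices used at time $t$, and let the curvature of the loss be at least $-\rho$. The choice $\rho=\beta$ imposes no restriction. Define

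$$
\Lambda_i\triangleq\sum_{t:\,i\in I_t}\frac{\rho\eta_t}{|I_t|}\prod_{j=t+1}^T(1+\rho\eta_j),
\qquad
\Psi\triangleq\frac1n\sum_{i=1}^n\mathbb E\log(1+\Lambda_i).
\tag{1}
$$

Our contributions, illustrated in Table 1, are the following.

- For every schedule, the worst-case generalization error is $\Theta(L^2\Psi/\rho)$ with absolute constants (Theorems 4 and 5). The convex rate of [1] is the limit $\rho\to0$.
- The hard problem does not depend on the schedule. Its generalization gap is large for every data set and every realization of the batches.
- Full-batch GD maximizes $\Psi$, and we find the minimax error at every batch size (Corollary 6). This answers the first question of [1].
- For nonnegative smooth losses with bounded initial risk, full-batch GD is not minimax optimal: one-pass SGD is better by a power of $T$ (Theorem 9).

| Schedule, batch size $m$ | Upper bound in [1] | Worst-case error (this work) |
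|---|---|---|
| Arbitrary | $T^c/n$ | $\Psi$ |
| Best schedule (minimax value) | $T^c/n$ | $\frac mn\log(1+T^c/m)$ |
| SGD, reshuffling, incremental | $T^c/n$ | $\log\big(1+\min\{T^c,(mT)^{c/(1+c)}\}/n\big)$ |
| Full batch (worst schedule) | $T^c/n$ | $\log(1+T^c/n)$ |

*Table 1: Rates for Lipschitz and smooth nonconvex losses with $\eta_t=c/(\beta t)$, $0<c\le1$, in units of $L^2/\beta$ and up to factors depending on $c$. Each entry of the last column is both an upper and a lower bound.*

### 1.1 Comparison with Prior Works

#### 1.1.1 Upper Bounds through Stability

Hardt, Recht and Singer [2] introduced the growth recursion on which our upper bound rests. For losses with values in $[0,1]$, they combined it with a burn-in argument to get $O(T^{c/(1+c)}/n)$ for SGD with batch size one. Richards and Rabbat [3] showed that the growth rate for GD is governed by the negative curvature alone.

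The bound of [1] for arbitrary schedules is linear in the influences $\Lambda_i$. Their sum is the same for all schedules, so that bound cannot tell schedules apart. The logarithm in (1) does, and it requires no boundedness of the loss.

#### 1.1.2 Small Batches versus Full Batches

Amir, Koren and Livni [4] separate SGD from GD for nonsmooth convex losses. Charles and Papailiopoulos [5] give a nonconvex example in which SGD is stable and GD is not. Our separation is for smooth losses, concerns the generalization error itself, and has sharp rates.

The near-optimality of full-batch GD asserted in [1] for non-Lipschitz losses compares bounds for two different classes. The lower bound there uses a concave quadratic, which is unbounded below. The upper bound, from [6], needs a nonnegative loss and is proportional to the initial risk. Theorem 9 makes the comparison within the class to which [6] applies.

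#### 1.1.3 Lower Generalization Error Bounds

Zhang et al. [7] give a lower bound $\Omega(T^c/n^{1+c})$ on the uniform stability of SGD, which does not imply a lower bound on the generalization error. Both [1] and [7] amplify perturbations with negative quadratic curvature, and so do we. The difficulty is to amplify the influence of all examples at exactly the maximal rate while keeping the gradient bounded. Losing a constant factor in the curvature would change the exponent of $T$.

The idea of storing the training set in the iterate appears in nonsmooth convex lower bounds [8, 9]. The tensor-product map that we use for this purpose is a standard feature map [10].

### 1.2 Preliminaries

Let $S=(z_1,\dots,z_n)$ be i.i.d. from $\mathcal D$. Let $S^{(i)}$ be $S$ with $z_i$ replaced by an independent copy $z_i'$. For a loss $f:\mathbb R^d\times\mathcal Z\to\mathbb R$, put $R(w)\triangleq\mathbb E_{z\sim\mathcal D}f(w,z)$ and $R_S(w)\triangleq\frac1n\sum_if(w,z_i)$. The generalization error of an algorithm $A$ is

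$$\epsilon_{\rm gen}(f,\mathcal D,A)\triangleq\mathbb E\,[R(A(S))-R_S(A(S))].$$

A loss is $\beta$-smooth if its gradient in $w$ is $\beta$-Lipschitz. Our problem classes place no restriction on $d$. Logarithms are natural.

### 1.3 Gradient Descent with Arbitrary Batch Schedules

**Definition 1 (Class of Algorithms).** Fix $w_1$, $T$ and positive step sizes $\eta_t$. A schedule $\mathcal R=(I_1,\dots,I_T)$ is a possibly random sequence of nonempty subsets of $[n]$, independent of the data. With $p_{t,i}\triangleq\mathbf 1\{i\in I_t\}/|I_t|$, the algorithm $A_{\mathcal R}$ runs

$$w_{t+1}=w_t-\eta_t\sum_{i=1}^np_{t,i}\nabla f(w_t,z_i)$$

and returns $w_{T+1}$.

We write $\Psi(\mathcal R)$ for the quantity in (1). Since $\sum_ip_{t,i}=1$, telescoping gives

$$\sum_{i=1}^n\Lambda_i=P-1,\qquad P\triangleq\prod_{t=1}^T(1+\rho\eta_t).\tag{2}$$

### 1.4 On-Average Stability

Let $w_t^{(i)}$ be the iterates on $S^{(i)}$ under the same batches. Exchanging $z_i$ and $z_i'$ gives the standard identity (see [1, 2, 11])

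$$\epsilon_{\rm gen}=\frac1n\sum_{i=1}^n\mathbb E\big[f(w_{T+1},z_i')-f(w^{(i)}_{T+1},z_i')\big].\tag{3}$$

## 2 A Logarithmic Growth Recursion

Two trajectories can separate exponentially only while they are close. After that, the gradient bound limits their relative speed. The next lemma covers both regimes.

**Lemma 2 (Growth Recursion).** Let $\rho\eta_t\le1$ for all $t$, and let $G>0$. Suppose that $\delta_1=0$ and

$$\delta_{t+1}\le\delta_t+\eta_t\min\{2G,\ \rho\delta_t+2Gp_{t,i}\}.\tag{4}$$

Then $\delta_{T+1}\le(6G/\rho)\log(1+\Lambda_i)$.

**Proof of Lemma 2.** Put $B_1=0$ and $B_{t+1}=B_t+\rho\eta_t(B_t+p_{t,i})$, so that $B_{T+1}=\Lambda_i$. By induction, $\delta_t\le2GB_t/\rho$.

The number $v_t=(B_t+p_{t,i})/(1+B_t)$ lies in $[0,1]$ and satisfies $\min\{1,B_t+p_{t,i}\}\le2v_t$. Hence $\delta_{t+1}-\delta_t\le4G\eta_tv_t$. On the other hand,

$$\log(1+B_{t+1})-\log(1+B_t)=\log(1+\rho\eta_tv_t)\ge\rho\eta_tv_t\log2.$$

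Sum over $t$ and use $4/\log2<6$. ∎

## 3 Lipschitz and Smooth Loss

**Definition 3 (Lipschitz and Smooth Class).** For $L>0$ and $0<\rho\le\beta$, the class $\mathcal{NC}^L_{\beta,\rho}$ consists of the problems $(f,\mathcal D)$ such that every $f(\cdot,z)$ is $L$-Lipschitz and $\beta$-smooth, and $f(\cdot,z)+\frac\rho2\|\cdot\|^2$ is convex.

For $\rho=\beta$ the last condition is automatic, and we obtain the class $\mathcal{NC}^L_\beta$ of [1]. Throughout this section, $\eta_t\le\min\{2/\beta,1/\rho\}$.

**Theorem 4 (Generalization Error Upper Bound).** For every schedule $\mathcal R$,

$$\sup_{(f,\mathcal D)\in\mathcal{NC}^L_{\beta,\rho}}|\epsilon_{\rm gen}(f,\mathcal D,A_{\mathcal R})|\le\frac{6L^2}{\rho}\,\Psi(\mathcal R).$$

**Proof of Theorem 4.** Fix the batches and let $\delta_t=\|w_t-w_t^{(i)}\|$. Each update map is Lipschitz, and almost everywhere its Jacobian is symmetric with spectrum in $[1-\beta\eta_t,1+\rho\eta_t]$. It is therefore $(1+\rho\eta_t)$-Lipschitz.

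Replacing $z_i$ changes this map by at most $2L\eta_tp_{t,i}$. Also, each trajectory moves by at most $L\eta_t$. Thus (4) holds with $G=L$, and Lemma 2 with (3) finishes the proof. ∎

The bound is attained, for all schedules, by the same problem.

**Theorem 5 (Generalization Error Lower Bound).** There is an absolute constant $c_0>0$ with the following property. Given $L,\beta,\rho,n,T$ and the step sizes, there is a dimension $d$ such that for any $w_1\in\mathbb R^d$ some $(f,\mathcal D)\in\mathcal{NC}^L_{\beta,\rho}$ satisfies

$$R(w_{T+1})-R_S(w_{T+1})\ \ge\ \frac{c_0L^2}{\rho n}\sum_{i=1}^n\log(1+\Lambda_i)$$

for every data set $S$ and every sequence of batches. The loss takes values in $[0,\,4L^2(1/\rho+\sum_t\eta_t)]$. In particular,

$$\epsilon_{\rm gen}(f,\mathcal D,A_{\mathcal R})\ge\frac{c_0L^2}\rho\,\Psi(\mathcal R)\qquad\text{for every schedule }\mathcal R.$$

The proof is in Appendix A. The loss makes the algorithm pass through three stages.

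1. Examples are written into separate coordinates. Each coordinate is amplified at the maximal rate, up to a growing threshold.
2. When the thresholded record reaches constant norm, it is frozen and copied onto a small sphere. The copy retains the contribution of each example, although its norm may be much smaller.
3. The sphere is expanded at the maximal rate, and the loss reads the examples from it.

The copying costs only a constant factor of amplification. Running this mechanism at geometrically spaced time scales produces the logarithm.

### 3.1 Best and Worst Schedules

**Corollary 6 (Minimax Generalization Error).** If all batches have size at least $m$, then

$$\frac mn\log\Big(1+\frac{P-1}m\Big)\le\Psi(\mathcal R)\le\log\Big(1+\frac{P-1}n\Big).$$

Repeating one batch of size $m$ attains the left side, and full-batch GD attains the right side. Consequently, over schedules with batch size $m$ and with absolute constants,

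$$\inf_{\mathcal R}\ \sup_{(f,\mathcal D)\in\mathcal{NC}^L_{\beta,\rho}}|\epsilon_{\rm gen}|\ \asymp\ \frac{L^2m}{\rho n}\log\Big(1+\frac{P-1}m\Big).$$

**Proof of Corollary 6.** The right inequality follows from Jensen's inequality and (2). For the left one, note that $0\le\Lambda_i\le(P-1)/m$. Bound $\log(1+\Lambda_i)$ from below by its chord on this interval and use (2). The equality cases follow from (1), and the last claim from Theorems 4 and 5. ∎

All schedules with batch size at least $m$ are thus equivalent when $P-1\le m$, as they are for convex losses. In general they are not. The minimax schedule ignores part of the data, so we also compute the rates of the schedules used in practice.

### 3.2 Common Schedules

**Corollary 7 (Decreasing Step Sizes).** Let $\rho=\beta$ and $\eta_t=c/(\beta t)$ with $0<c\le1$, and let $m$ divide $n$. Suppose that the batches have size $m$, and that either each epoch of $n/m$ steps partitions $[n]$, or the batches are independent and uniform. Then, with constants depending only on $c$,

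$$\sup_{(f,\mathcal D)\in\mathcal{NC}^L_{\beta}}|\epsilon_{\rm gen}|\ \asymp\ \frac{L^2}\beta\log\Big(1+\frac{\min\{T^c,(mT)^{c/(1+c)}\}}n\Big).$$

**Proof of Corollary 7.** Put $N=n/m$, $t_0=(T^c/m)^{1/(1+c)}\le T$, and

$$g(t)=\log\big(1+(t_0/t)^{1+c}\big)\mathbf 1\{t\le T\}.$$

Since $\frac12(T/t)^c\le\prod_{j=t+1}^T(1+c/j)\le(T/t)^c$, a visit to example $i$ at time $t\le T$ contributes $\asymp(t_0/t)^{1+c}$ to $\Lambda_i$. We claim that $\Psi\asymp\frac1N\sum_{t\le N}g(t)$.

With epochs, the visits after the first contribute $O((t_0/N)^{1+c})$ in total. The first visit therefore dominates, and the claim follows.

With independent batches, the first visit is at time $t$ with probability $\frac1N(1-\frac1N)^{t-1}$. This is at least $1/(eN)$ for $t\le N$, which gives the lower estimate. Given a first visit at $t$, the later visits contribute $O((t/N)(t_0/t)^{1+c})$ in expectation. Jensen's inequality and the monotonicity of $g$ then give

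$$\Psi\lesssim\frac1N\sum_{t\ge1}e^{-(t-1)/N}\Big(1+\frac tN\Big)g(t)\lesssim\frac1N\sum_{t\le N}g(t).$$

Finally, $\sum_{t\le N}g(t)$ is of order $t_0^{1+c}$ if $t_0\le1$, of order $t_0$ if $1\le t_0\le N$, and of order $N\log(1+t_0/N)$ if $t_0\ge N$. Hence $\Psi\asymp\log(1+\min\{t_0^{1+c},t_0\}/N)$, which is the stated rate. ∎

## 4 Nonnegative Smooth Loss

Without a Lipschitz bound, some normalization is needed, since scaling a linear loss makes the error of every schedule arbitrarily large. We use the one underlying [6].

**Definition 8 (Nonnegative and Smooth Class).** The class $\mathcal N^{R_0}_\beta$ consists of the problems with a nonnegative $\beta$-smooth loss and $R(w_1)\le R_0$.

**Theorem 9 (Suboptimality of Full-Batch GD).** Let $T\le n$ and $\eta_t=c/(\beta t)$ with $0<c\le1$. Let SGD denote the one-pass schedule $I_t=\{t\}$. With constants depending only on $c$,

$$
\frac{R_0T^c}{n\log(eT)}\lesssim\sup_{\mathcal N_\beta^{R_0}}|\epsilon_{\rm gen}(\text{full-batch GD})|\lesssim\frac{R_0T^c}n,
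\qquad
\sup_{\mathcal N_\beta^{R_0}}|\epsilon_{\rm gen}(\text{SGD})|\lesssim\frac{R_0T^{c/(1+c)}}n.
$$

The upper bound for full-batch GD also removes the factor $\sqrt{\log(eT)}$ from the bound of [6].

**Proof of Theorem 9.** Take $\rho=\beta$. The lower bound is Theorem 5 with $L$ chosen so that $4L^2(1/\beta+\sum_t\eta_t)=R_0$.

For the upper bounds we use the self-bounding inequality $\|\nabla f\|^2\le2\beta f$, as in [6, 11]. Put $G^2=12\beta R_0$.

Full-batch GD does not increase $R_S$. By symmetry, $\mathbb E\|\nabla f(w_t,z_j)\|^2\le G^2$ for all $j$ and all $t\le T+1$.

For SGD, $z_t$ is independent of $w_t$, so smoothness gives $\mathbb ER(w_{t+1})\le(1+c^2/t^2)\,\mathbb ER(w_t)$. Hence $\mathbb ER(w_t)\le6R_0$, and $\mathbb E\|\nabla f(w_t,z)\|^2\le G^2$ for every $z\sim\mathcal D$ independent of $w_t$.

In both cases let $\delta_{t,i}=(\mathbb E\|w_t-w_t^{(i)}\|^2)^{1/2}$. In the difference of the two batch gradients, the common examples contribute at most $\beta\delta_{t,i}$ in $L^2$ norm, and the replaced example at most $2Gp_{t,i}$. The whole difference also has $L^2$ norm at most $2G$. Thus (4) holds.

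Expand the difference in (3) around $w_{T+1}^{(i)}$ for GD and around $w_{T+1}$ for SGD. Cauchy–Schwarz and Lemma 2 give

$$|\epsilon_{\rm gen}|\le\frac1n\sum_i\Big(G\delta_{T+1,i}+\frac\beta2\delta_{T+1,i}^2\Big)\lesssim\frac{R_0}n\sum_i\big(\log(1+\Lambda_i)+\log^2(1+\Lambda_i)\big).$$

For GD, $\Lambda_i\le2T^c/n\le2$. For SGD, $\Lambda_i\le(t_0/i)^{1+c}$ with $t_0=T^{c/(1+c)}$, and for $q=1,2$,

$$\sum_i\log^q(1+\Lambda_i)\le t_0\int_0^\infty\log^q(1+v^{-1-c})\,dv\lesssim t_0.\qquad∎$$

## 5 Conclusion

We characterized the worst-case generalization error of every data-independent batch schedule on Lipschitz and smooth losses. The equivalence of schedules found in [1] persists while the total amplification is at most of the order of the batch size. Beyond that point, the distribution of influence among the examples matters, and spreading it evenly is worst.

Our hard problem has dimension $O(4^nT\log(eT))$. Whether dimension polynomial in $n$ suffices remains open, as does a sharp formula for all schedules on the class $\mathcal N_\beta^{R_0}$.

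## Appendix A: Proof of Theorem 5 (Lower Bound)

### A.1 Notation

Until Section A.4 we take $\rho=1$, $0<\eta_t\le1$ and $w_1=0$. The symbols $C$, $\lesssim$ and $\asymp$ involve only absolute constants. Let $\mathcal D$ be uniform on $\mathcal Z=[2n]$. Fix any $S\in\mathcal Z^n$ and any batches. None of the functions constructed below depends on them. Put

$$\tau_t=\sum_{j<t}\eta_j,\qquad P_t=\prod_{j<t}(1+\eta_j),\qquad a_i(t)=\sum_{j<t}\frac{\eta_jp_{j,i}}{P_{j+1}},\qquad a_i=a_i(T+1)=\frac{\Lambda_i}P.$$

Since $\eta_j/P_{j+1}=1/P_j-1/P_{j+1}$, we have

$$\sum_i\big(a_i-a_i(t)\big)\le1/P_t.\tag{5}$$

The *duration* of a set of steps is the sum of their step sizes. Over consecutive steps of duration $\tau$, the quantity $P_t$ grows by a factor between $e^{\tau/2}$ and $e^\tau$. A condition on step $t$ refers to the state at time $t$, and a superscript $+$ denotes the value after the step. The *speed* of a variable is its increment divided by $\eta_t$.

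We write $DF$ and $D^2F$ for the first and second derivatives of $F$ in a direction whose components are denoted by dots. Fix a smooth nondecreasing function $\chi$ with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.

Let $\Omega=\{\pm1\}^{\mathcal Z}$. Let $\mathcal Y$ be the Euclidean space of tuples $y=(y^0,\dots,y^{2T})$ with $y^j\in\mathbb R^\Omega$. Define

$$\mathsf m_z(y)=\frac1{\|y\|^2}\sum_{j,\omega}\omega_z\,y^j(\omega)^2\in[-1,1],\qquad\mathsf m_z(0)=0.$$

A function $W$ on $\Omega$ acts on $\mathcal Y$ by $(Wy)^j(\omega)=W(\omega)y^j(\omega)$. Call $W$ *admissible at $y$* if:

- $W\ge-\frac12$, and $W$ is nondecreasing in every coordinate;
- $W$ does not depend on $\omega_z$ for $z\notin S$;
- $\langle Wy,y\rangle\ge0$, and $W=0$ if $\|y\|\le3$.

Such functions will account for the additional terms introduced in Section A.3.

### A.2 The Recording Block

**Lemma 10 (Recording Block).** There is an absolute constant $C_0\ge2$ such that for every $Q\ge1$ there are $C^2$ functions $\Phi(v,y;z)$ on $\mathbb R^{2n+2}\times\mathcal Y$, for $z\in\mathcal Z$, with the following properties.

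**(a)** We have $\|\nabla\Phi\|\le C_0$ and $|D^2\Phi|\le\|\dot v\|^2+\|\dot y\|^2$. Where $\|y\|\ge3$, we have $|D^2\Phi|\le\|\dot v\|^2+\frac12\|\dot y\|^2$.

Starting at the origin, run

$$(v_{t+1},y_{t+1})=(v_t,y_t)+\eta_t\sum_ip_{t,i}\nabla\Phi(v_t,y_t;z_i)+\eta_t(0,W_ty_t).$$

Let $t\le T+1$, and suppose that $W_j$ is admissible at $y_j$ for all $j<t$. Then:

**(b)** We have $\langle\nabla_y\Phi(v_t,y_t;z),y_t\rangle\ge0$ for all $z$. Both $\mathsf m_z(y_t)$ and $\Phi(v_t,y_t;z)-\min_{z'}\Phi(v_t,y_t;z')$ are nonnegative, and both vanish for $z\notin S$.

**(c)** If $P_t\ge C_0Q$, then $\|y_t\|\ge4$ and

$$\sum_i\min\{1,Qa_i\}^q\le C_0\Big(1+\sum_i\mathsf m_{z_i}(y_t)^q\Big),\qquad q=1,2.$$

**Proof of Lemma 10.** The variable $v$ will consist of a record $x\in\mathbb R^{\mathcal Z}$ and constant multiples of two scalar clocks $s$ and $u$.

**Step 1: an amplifier with a moving threshold.** Let $h$ be the even $C^2$ function with $h(0)=h'(0)=0$ whose second derivative on $[0,\infty)$ is

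$$
h''(\xi)=\begin{cases}
1,&0\le\xi\le1,\\
2-\xi,&1\le\xi\le2,\\
-\frac1{24}(6-|\xi-12|),&6\le\xi\le18,\\
0,&\text{otherwise.}
\end{cases}
$$

Then $-\frac14\le h''\le1$, $h(\xi)\asymp\min\{\xi^2,1\}$, $h'^2\le2h$, and $h$ is constant on $[18,\infty)$. For $\xi\ge0$ we have $0\le h'(\xi)\le\min\{\xi,\frac32\}$, and $h'(\xi)\ge\min\{\xi,1\}$ on $[0,6]$. Moreover,

$$0\le2h-\xi h'\le2h,\qquad|2h-2\xi h'+\xi^2h''|\lesssim h,\qquad(h'-\xi h'')^2\lesssim h\,(1-h'').\tag{6}$$

The first claim follows from $(2h-\xi h')'=h'-\xi h''\ge0$ on $[0,\infty)$. The left sides of the other two vanish on $[0,1]$ and are bounded. For the third, we also use $0\le h'-\xi h''\le2(\xi-1)$ on $[1,2]$, and $1-h''\ge1$ on $[2,\infty)$.

Let $\ell_0$ interpolate the points $(\tau_t,\log P_t)$ linearly, with slope $1$ outside their range. Put $\ell(s)=\int_0^1\ell_0(s+\xi)\chi'(\xi)\,d\xi$. Then

$$\tfrac12\le\ell'\le1,\qquad|\ell''|\lesssim1,\qquad0\le\ell(\tau_t)-\log P_t\le1.$$

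Define

$$r=r(s)=e^{\ell(s)}/Q,\qquad H(s,x)=r^2\Big(1+\sum_zh(x_z/r)\Big).$$

Using $0\le r'\le r$, $|r''|\lesssim r$ and (6), differentiation gives

$$\|\nabla_xH\|^2\le2H,\qquad0\le\partial_sH\le2H,\qquad|\partial_s^2H|\lesssim H.\tag{7}$$

With $\xi_z=x_z/r$,

$$D^2H=\sum_zh''(\xi_z)\dot x_z^2+2r'\dot s\sum_z\big(h'(\xi_z)-\xi_zh''(\xi_z)\big)\dot x_z+\partial_s^2H\,\dot s^2.$$

By (6), the middle term has absolute value at most $\frac15\sum_z(1-h''(\xi_z))\dot x_z^2+CH\dot s^2$. Therefore

$$-\tfrac12\|\dot x\|^2-CH\dot s^2\le D^2H\le\|\dot x\|^2+CH\dot s^2.\tag{8}$$

**Step 2: the three stages.** We define functions $F_1,F_2,F_3$ of $(s,u,x,y)$ whose values and gradients are bounded by absolute constants. With $\sigma^2=\dot s^2+\dot u^2$, each will satisfy

$$|D^2F_k|\le\|\dot x\|^2+\big(1-\tfrac12\mathbf 1\{\|y\|\ge3\}\big)\|\dot y\|^2+C\sigma^2.\tag{9}$$

Below, $0<\varepsilon\le1/20$ is a sufficiently small absolute constant.

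*Writing.* Choose an absolute constant $H_1>1$ with $\|\chi'\|_\infty/\log H_1\le1/16$. Define $\Theta$ on $(0,\infty)$ by $\Theta(1)=1$ and $\Theta'(H)=1-\chi(\log H/\log H_1)$. Thus $\Theta(H)=H$ for $H\le1$, the function $\Theta$ is constant for $H\ge H_1$, and $-\frac1{16}\le H\Theta''(H)\le0$.

Put $\theta(H)=\chi(2-4\Theta'(H))$. This function is nondecreasing, vanishes where $\Theta'\ge\frac12$, and equals $1$ where $\Theta'\le\frac14$.

Fix a bounded $C^2$ function $b$ with $0\le b'\le1$, $|b''|\le1$, and $b(\xi)=\xi$ for $|\xi|\le20\sqrt{H_1}$. Set

$$F_1=\Theta(H)+\varepsilon\,\theta(H)\arctan u+b(x_z).$$

By (7), $(DH)^2\le4H\|\dot x\|^2+8H^2\dot s^2$. Together with (8), this gives

$$-\tfrac34\|\dot x\|^2-C\sigma^2\le D^2[\Theta(H)]\le\Theta'(H)\|\dot x\|^2+C\sigma^2.$$

The second term of $F_1$ has Hessian norm at most $C\varepsilon\le\frac14$, and is supported where $\Theta'\le\frac12$. So the sum of the first two terms has second derivative at most $\|\dot x\|^2+C\sigma^2$ in absolute value.

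If $b''(x_z)\ne0$, that sum is locally independent of $x_z$. Indeed, either $H>H_1$, or $r\le\sqrt{H_1}$ and then $|x_z|>18r$. At such points its bound holds with $\dot x_z^2$ omitted from $\|\dot x\|^2$, which leaves room for $b''(x_z)\dot x_z^2$. Hence $F_1$ satisfies (9).

*Copying.* For $\xi\in\mathbb R^{\mathcal Z}$ put $\vartheta_z=\frac\pi4+\frac12\arctan\xi_z$, and define the unit vector

$$\phi(\xi)=\bigotimes_{z\in\mathcal Z}(\cos\vartheta_z,\ \sin\vartheta_z)\in\mathbb R^\Omega,$$

where the sine corresponds to $\omega_z=+1$. Let $\phi_z$ be obtained by replacing factor $z$ with $(-\sin\vartheta_z,\cos\vartheta_z)$, and $\phi_{zz'}$ by doing so for two distinct factors. The vectors $\phi,\phi_z,\phi_{zz'}$ are orthonormal, and

$$D\phi=\sum_z(D\vartheta_z)\phi_z,$$

$$D^2\phi=\sum_z(D^2\vartheta_z)\phi_z-\sum_z(D\vartheta_z)^2\phi+2\sum_{z<z'}(D\vartheta_z)(D\vartheta_{z'})\phi_{zz'}.$$

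Since $|D\vartheta_z|\le|\dot\xi_z|/2$ and $|D^2\vartheta_z|\le\dot\xi_z^2/2$, we get the dimension-free bounds $\|D\phi\|\le\|\dot\xi\|$ and $\|D^2\phi\|\le2\|\dot\xi\|^2$.

For $0\le j\le2T$ let $\lambda_j=\min\{1,r(j)\}$ and $\kappa_j(s)=\chi(s-j+1)-\chi(s-j)$. The functions $\kappa_j$ are nonnegative, are supported in $[j-1,j+1]$, and sum to $1$ on $[0,2T]$. With $U(a)=a/\sqrt{1+\|a\|^2}$, set

$$F_2=\varepsilon\sum_j\kappa_j(s)\,\lambda_j^2\,\big\langle U(y^j/\lambda_j),\ \phi(x/\lambda_j)\big\rangle.$$

The maps $U$ and $\phi$ and their first two derivatives are bounded. At most two terms contribute at any point, and $\lambda_j\le1$. So $F_2$ and its first two derivatives are $O(\varepsilon)$, and (9) holds.

*Expanding.* Set $F_3=h(\|y\|)$. The eigenvalues of its Hessian in $y$ are $h''(\|y\|)$ and $h'(\|y\|)/\|y\|$, which gives (9).

**Step 3: switching between the stages, and part (a).** Put

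$$\gamma_1(u)=1-\chi(u-3),\qquad\gamma_2(u)=\chi(u-4)\chi(10-u),\qquad\gamma_3(u)=\chi(u-10),$$

and let $F=\sum_k\gamma_kF_k$. At each point, at most one summand has a nonzero value or a nonzero derivative of order at most two.

Since $1-\gamma_k$ is nonnegative with bounded second derivative, $\gamma_k'^2\lesssim1-\gamma_k$. Consequently,

$$|2\gamma_k'\dot u\,DF_k+\gamma_k''\dot u^2F_k|\le\tfrac12(1-\gamma_k)(\|\dot x\|^2+\|\dot y\|^2)+C\sigma^2.$$

Adding $\gamma_kD^2F_k$ shows that $F$ satisfies (9), with some absolute constant $C_1$ in place of $C$. Enlarge $C_1$ so that also $\|\nabla F\|\le C_1$.

Fix a $C^2$ function $V$ with $V'=0$ on $(-\infty,0]$, $V'=1$ on $[3,\infty)$, and $0\le V''\le\frac12$. With $M^2=2C_1$ and $v=(Ms,Mu,x)$, define

$$\Phi(v,y;z)=F(s,u,x,y;z)+M^2\big(s+V(u)\big).$$

Its gradient is bounded. The clock directions contribute at most $(C_1+M^2/2)\sigma^2=M^2\sigma^2$ to $|D^2\Phi|$. This proves (a).

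**Step 4: the dynamics, and part (b).** The speeds of $s$ and $u$ are $1+M^{-2}\partial_sF$ and $V'(u)+M^{-2}\partial_uF$. So the speed of $s$ always lies in $[\frac12,\frac32]$, and so does that of $u$ when $u\ge3$. For $0\le u\le3$, the speed of $u$ is

$$V'(u)+\frac{\varepsilon\,\theta(H)}{M^2(1+u^2)}\in\big[0,\tfrac32\big].\tag{10}$$

Thus $0\le s\le2T$ and $u$ is nondecreasing. The steps with $3\le u\le11$ have duration at most $20$. Once $u>9$, the steps with $5\le u\le9$ have had duration at least $1$.

*While $u<4$,* we have $y=0$ and

$$x_z^+=x_z+\eta_t\gamma_1(u)\Big[\big(\Theta'(H)+\varepsilon\theta'(H)\arctan u\big)\,r\,h'(x_z/r)+b'(x_z)\sum_{i:z_i=z}p_{t,i}\Big].\tag{11}$$

So each $x_z$ is nonnegative and nondecreasing, and $x_z=0$ for $z\notin S$.

*While $4\le u<10$,* we claim that $x$ is constant and that $y^j=\alpha_j\lambda_j\phi(x/\lambda_j)$, where the $\alpha_j$ start at $0$ and obey

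$$\alpha_j^+=\alpha_j+\varepsilon\eta_t\gamma_2(u)\kappa_j(s)(1+\alpha_j^2)^{-3/2}.\tag{12}$$

We argue by induction. First, $\|y\|\le\sum_j\alpha_j\le20\varepsilon\le1$, so $W_t=0$. Next, $U(y^j/\lambda_j)$ is parallel to $\phi(x/\lambda_j)$, which is orthogonal to all first derivatives of $\phi$ at that point. Hence $\nabla_xF_2=0$. Finally, the Jacobian of $U$ at $\alpha_j\phi$ is symmetric and maps $\phi$ to $(1+\alpha_j^2)^{-3/2}\phi$, which gives (12).

When this stage ends, (12) and the duration bounds give $\sum_j\alpha_j\ge2^{-3/2}\varepsilon$.

For $0\le\nu<1$, say that $y$ is *$\nu$-biased at $z$* if

$$(1-\nu)\,y^j(\omega')^2\ge(1+\nu)\,y^j(\omega)^2$$

for all $j$, whenever $\omega'$ is obtained from $\omega$ by changing $\omega_z$ from $-1$ to $+1$. For $y\ne0$, summing these inequalities gives $\mathsf m_z(y)\ge\nu$.

We have $\sin^2\vartheta_z-\cos^2\vartheta_z=\xi_z/\sqrt{1+\xi_z^2}$. So the vectors produced in this stage are $\nu$-biased at $z$ provided that

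$$\nu\le2^{-1/2}\min\{1,x_z/\lambda_j\}\quad\text{for all $j$ with }\alpha_j>0.\tag{13}$$

For $z\notin S$, they do not depend on $\omega_z$.

*While $u\ge10$,* writing $Y=\|y\|$, we have

$$y^+=\Big(1+\eta_t\gamma_3(u)\frac{h'(Y)}Y+\eta_tW_t\Big)y,\qquad Y^+\ge\frac{\langle y^+,y\rangle}Y\ge Y+\eta_t\gamma_3(u)h'(Y).\tag{14}$$

The multiplier is positive, nondecreasing in $\omega$, and independent of $\omega_z$ for $z\notin S$. It therefore preserves $\nu$-bias, as well as independence of those coordinates.

Taking $\nu=0$ proves the claims about $\mathsf m_z$ in (b). The formulas above give $\langle\nabla_y\Phi,y\rangle\ge0$ in every stage. The only term of $\Phi$ that depends on $z$ is $\gamma_1(u)b(x_z)$, which is nonnegative and vanishes for $z\notin S$. This proves (b).

**Step 5: the amount recorded.** For (c) we may assume $P>Q$. Put

$$\mu_z=\min\{x_z,r\},\qquad\widehat H=r^2+\sum_z\mu_z^2\asymp H.$$

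The quantity $\widehat H$ is nondecreasing in time. We claim that

$$\widehat H^+\ge(1+\eta_t/2)\widehat H\qquad\text{if }u\le3\text{ and }\Theta'(H)\ge\tfrac14.\tag{15}$$

Indeed, (11) gives $x_z^+\ge x_z+\frac{\eta_t}4rh'(x_z/r)$. The right side is nondecreasing in $x_z$, so it is at least $(1+\eta_t/4)\mu_z$. Also $r^+\ge e^{\eta_t/4}r$. These two facts imply (15).

Consider the initial run of steps with $H_t\le1$. During it, $u$ stays at $0$, and by (7) the speed of $s$ lies in $[1,1+2H_t/M^2]$. Telescoping (15), and bounding the last summand by $1$, gives $\sum\eta_tH_t\lesssim1$ over these steps. Hence $\tau_t\le s_t\le\tau_t+C$, and therefore

$$P_t/Q\le r_t\lesssim P_t/Q,\tag{16}$$

up to and including the first time $t_*$ with $H_{t_*}>1$. Since $H\ge r^2$ and $P>Q$, this time exists and $P_{t_*}\le2Q$. In particular, $r_*\triangleq r_{t_*}\lesssim1$.

For $t\le t_*$ we have

$$x_{z_i,t}\ge P_t\min\{a_i(t),1/Q\}.\tag{17}$$

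This follows by induction over the steps $t<t_*$, where $r_t\le1$ and $\Theta'(H_t)=1$.

- If $x_{z_i}\le r_t$, then (11) gives $x_{z_i}^+\ge(1+\eta_t)x_{z_i}+\eta_tp_{t,i}$.
- If $x_{z_i}>r_t$, then monotonicity of $\xi\mapsto\xi+\eta_trh'(\xi/r)$ gives $x_{z_i}^+\ge(1+\eta_t)r_t\ge P_{t+1}/Q$.

Let $\nu_z=\mu_{z,t_*}/r_*\in[0,1]$. By (16) and (17), $\nu_{z_i}\gtrsim\min\{1,Qa_i(t_*)\}$. Moreover, $1<H_{t_*}\lesssim r_*^2(1+\sum_i\nu_{z_i}^2)$, so

$$Q/P_{t_*}\lesssim1/r_*\lesssim1+\sum_i\nu_{z_i}^2.$$

For $q=1,2$, the map $\xi\mapsto\min\{1,\xi\}^q$ is $2$-Lipschitz on $[0,\infty)$. Thus (5) yields

$$\sum_i\min\{1,Qa_i\}^q\le\sum_i\min\{1,Qa_i(t_*)\}^q+\frac{2Q}{P_{t_*}}\lesssim1+\sum_i\nu_{z_i}^q.\tag{18}$$

**Step 6: the cost of copying, and part (c).** Consider the steps $t\ge t_*$ with $u\le3$.

- At those with $\Theta'(H)\ge\frac14$, we have $1\lesssim\widehat H\lesssim H_1$. By (15), their total duration is $O(1)$.
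- At the others, $\theta(H)=1$, so by (10) the speed of $u$ is at least $\varepsilon/(10M^2)$. Their total duration is also $O(1)$.

Together with Step 4, this shows that the steps $t\ge t_*$ with $u<11$ have duration $O(1)$. So if $C_0$ is large and $P\ge C_0Q$, there is a first time $t'$ with $u\ge11$, and $P_{t'}\lesssim P_{t_*}\le2Q$.

Every $j$ with $\alpha_j>0$ satisfies $|j-s_{t_*}|\lesssim1$. There are thus $O(1)$ such indices, and each has $\lambda_j\asymp r_*$. Since $\sum_j\alpha_j\gtrsim1$, we obtain

$$\|y_{t'}\|\gtrsim r_*\gtrsim P_{t'}/Q.$$

The frozen record satisfies $x_z\ge\mu_{z,t_*}$. So (13) and the preservation of bias give $\mathsf m_z(y_t)\gtrsim\nu_z$ for all $t\ge t'$. With (18), this is the inequality in (c).

From time $t'$ on, (14) shows that $Y$ never decreases, grows by a factor of at least $1+\eta_t$ while $Y\le1$, and increases by at least $\eta_t$ while $1\le Y\le6$. It therefore reaches $4$ at a time with $P_t\lesssim Q$. Enlarging $C_0$ proves (c). ∎

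### A.3 Combining the Blocks

**The loss.** Let $\varepsilon'>0$ be a small absolute constant, and let $B$ be a large absolute constant chosen after it. Put

$$d_k=4^k,\qquad Q_k=Pe^{-Bd_k}.$$

Let $k$ range over the positive integers $1,\dots,K$ for which $Q_k\ge1$, and let $\Phi_k$ be the block of Lemma 10 for $Q_k$. The parameter is

$$w=\big(x^0,(v^{(k)},y^{(k)})_{k\le K}\big),\qquad x^0\in\mathbb R^{\mathcal Z}.$$

With $Y_k=\|y^{(k)}\|$, define

$$\psi_k(Y)=\chi(d_kY-3)\big(\sqrt{1+Y^2}-1\big),$$

$$g_{k,z}=\psi_k(Y_k)\,\mathsf m_z(y^{(k)}),\qquad e_k=\big(d_k-\psi_k(Y_k)\big)_+,$$

$$\Gamma_z=g_{1,z}+\Big(1+\sum_kg_{k,z}^2\Big)^{1/2}-1,\qquad Z=\Big(1+\sum_ke_k^2\Big)^{1/2}.$$

The term $\Gamma_z$ reads example $z$ from the blocks, and $Z$ pushes block $k$ out to a distance of order $d_k$. The loss is given by

$$-f(w,z)=x^0_z+\sum_kd_k^{-2}\,\Phi_k\big(d_kv^{(k)},d_ky^{(k)};z\big)+\varepsilon'(\Gamma_z-Z)+\text{const}.\tag{19}$$

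If $K=0$, only the first term is kept. The value at $w=0$ does not depend on $z$, so we may choose the constant to make $f(0,z)=0$.

**Regularity.** We have

$$0\le\psi_k\lesssim\min\{Y,Y^2\},\qquad0\le\psi_k'\lesssim\min\{1,Y\},\qquad|\psi_k''|\lesssim1.$$

The gradient and Hessian of $\mathsf m_z$ have norms $O(1/\|y\|)$ and $O(1/\|y\|^2)$. So $\psi_k(Y_k)$ and $g_{k,z}$ have bounded gradients and Hessians. They depend only on $y^{(k)}$, and vanish for $d_kY_k\le3$.

The outer functions $a\mapsto\sqrt{1+\|a\|^2}$ and $a\mapsto\sqrt{1+\|a_+\|^2}$ are $1$-Lipschitz and $1$-smooth. Since different $k$ use disjoint coordinates, $\Gamma_z-Z$ has a bounded Lipschitz gradient, and almost everywhere

$$|D^2(\Gamma_z-Z)|\le C\sum_{k:\,d_kY_k\ge3}\|\dot y^{(k)}\|^2.$$

For $C\varepsilon'\le\frac12$, Lemma 10(a) now shows that $f$ is $1$-smooth. The $k$-th block has gradient norm at most $C_0/d_k$, so $f$ is $L_0$-Lipschitz for an absolute constant $L_0$.

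**Admissibility.** Under GD on $f$, the pair $(d_kv^{(k)},d_ky^{(k)})$ follows the recursion of Lemma 10. Here $W_t$ is the average, over the examples $z$ in the batch, of

$$
W(\omega)=\varepsilon'\left[\frac{\partial\Gamma_z}{\partial g_{k,z}}\Big(\frac{\psi_k'}{Y_k}\mathsf m_z+\frac{2\psi_k}{Y_k^2}(\omega_z-\mathsf m_z)\Big)+\frac{e_k}Z\,\frac{\psi_k'}{Y_k}\right],
$$

understood as $0$ when $d_kY_k\le3$.

We check admissibility by induction on $t$, for all blocks together. By Lemma 10(b), $\mathsf m_z\ge0$ at the current time, so $\partial\Gamma_z/\partial g_{k,z}\in[0,2]$. Thus $W$ is nondecreasing, depends only on a coordinate in $S$, and satisfies $|W|\le C\varepsilon'\le\frac12$. The term with $\omega_z-\mathsf m_z$ contributes zero to $\langle Wy^{(k)},y^{(k)}\rangle$, and the other terms are nonnegative. So $W_t$ is admissible.

The same computation and Lemma 10(b) give

$$Y_k^+\ge Y_k+\varepsilon'\eta_t\,\psi_k'(Y_k)\,e_k/Z.\tag{20}$$

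In particular, all the $e_k$, and hence $Z$, are nonincreasing in time.

**Each block travels far.** Assume $K\ge1$. Let $t_k$ be the first time with $P_t\ge C_0Q_k$, and put $t_0=T+1$. For $B$ large these times exist, $P_{t_k}\le2C_0Q_k$, and

$$\tau_{t_{k-1}}-\tau_{t_k}\ge\tfrac34Bd_k-\log(2C_0)\ge\tfrac12Bd_k.\tag{21}$$

We show by downward induction on $k$ that at time $t_k$ we have $Z\le2d_k$, and $Y_j\ge1$ for all $j>k$. For $k=K$ this follows from $e_j\le d_j$.

Assume the claim for $k$. By Lemma 10(c), $Y_k\ge4/d_k$ from time $t_k$ on, so $\psi_k'(Y_k)=Y_k/\sqrt{1+Y_k^2}$. While $Y_k<1$ we have $e_k\ge d_k/2$, and (20) gives $Y_k^+\ge(1+\varepsilon'\eta_t/8)Y_k$. Hence $Y_k\ge1$ after a duration $O(k/\varepsilon')$.

From then on, $\psi_j'\ge2^{-1/2}$ on $[Y_j,\infty)$ for every $j\ge k$. So (20) gives

$$e_j^+\le\Big(1-\frac{\varepsilon'\eta_t}{4d_k}\Big)e_j,\qquad j\ge k.$$

After a further duration $O(d_k/\varepsilon')$, we have $\sum_{j\ge k}e_j^2\le d_k^2/16$. The constants in these two durations do not depend on $B$. By (21), for $B$ large both periods end by time $t_{k-1}$. At that time,

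$$Z^2\le1+\sum_{1\le j<k}d_j^2+\frac{d_k^2}{16}\le\frac{d_k^2}{15}+\frac{d_k^2}{16}\le(2d_{k-1})^2.$$

This completes the induction. It also shows that $e_k\le d_k/4$ at the final time, that is,

$$\psi_k(Y_k)\ge\tfrac34d_k\qquad\text{for all }k\le K.\tag{22}$$

**The generalization gap.** All quantities are now evaluated at time $T+1$. By (19) and Lemma 10(b), we can write $-f(w_{T+1},z)=\text{const}+\Delta_z$. Here $\Delta_z=0$ for $z\notin S$, and $\Delta_z\ge x_z^0+\varepsilon'\Gamma_z\ge0$ for all $z$. Also $\sum_ix^0_{z_i}\ge\tau_{T+1}\ge\log P$. Hence

$$
R-R_S=\frac1n\sum_i\Delta_{z_i}-\frac1{2n}\sum_{z\in\mathcal Z}\Delta_z\ \ge\ \frac1{2n}\sum_i\Delta_{z_i}\ \gtrsim\ \frac1n\Big(\log P+\sum_i\Gamma_{z_i}\Big).\tag{23}
$$

If $K=0$, then $P<e^{4B}$, and (2) gives $\sum_i\log(1+\Lambda_i)\le P-1\lesssim\log P$.

Suppose now that $K\ge1$. Write $\mathsf m_{k,z}=\mathsf m_z(y^{(k)})$ and $G_z^2=\sum_kd_k^2\mathsf m_{k,z}^2$. Summing geometric series and using (22),

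$$\sum_kd_k\mathsf m_{k,z}^2\le\sum_k\min\{d_k,G_z^2/d_k\}\lesssim\min\{G_z,G_z^2\}\lesssim\Gamma_z.$$

We also have $\mathsf m_{1,z}\le g_{1,z}\le\Gamma_z$. Next, since $Q_ka_i=e^{-Bd_k}\Lambda_i$, we claim that

$$\log(1+\Lambda_i)\lesssim\min\{1,Q_1a_i\}+\sum_kd_k\min\{1,Q_ka_i\}^2.$$

If $\Lambda_i<e^{4B}$, the first term suffices. Otherwise, take the largest $k$ with $\Lambda_i\ge e^{Bd_k}$. Then $k\le K$, because $\Lambda_i\le P$, and $\log(1+\Lambda_i)\le1+4Bd_k$. This proves the claim.

Sum over $i$ and apply Lemma 10(c), with $q=1$ to the first term and with $q=2$ to the others. Since $\sum_kd_k\lesssim\log P$, we get

$$\sum_i\log(1+\Lambda_i)\lesssim\sum_kd_k+\sum_i\Big(\mathsf m_{1,z_i}+\sum_kd_k\mathsf m_{k,z_i}^2\Big)\lesssim\log P+\sum_i\Gamma_{z_i}.$$

In both cases, (23) yields

$$R(w_{T+1})-R_S(w_{T+1})\gtrsim\frac1n\sum_i\log(1+\Lambda_i).\tag{24}$$

### A.4 Scaling and Truncation

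Return to general $L$, $\rho$ and $w_1$. Put

$$\zeta=1+\rho\sum_t\eta_t,\qquad\rho'=\frac{\zeta}{\zeta+1}\rho,\qquad\lambda=\frac L{L_0\rho'}.$$

Let $f$ be the loss (19) built for the step sizes $\rho'\eta_t$, and set

$$\tilde f(w,z)=\rho'\lambda^2f\big((w-w_1)/\lambda,\ z\big).$$

This loss is $L$-Lipschitz and $\rho'$-smooth. Under GD on $\tilde f$, the points $(w_t-w_1)/\lambda$ follow GD on $f$ with step sizes $\rho'\eta_t$. By (24), the gap of $\tilde f$ is

$$\gtrsim\frac{L^2}{\rho n}\sum_i\log(1+\Lambda_i'),$$

where $\Lambda_i'$ is defined by (1) with $\rho'$ in place of $\rho$. Since $\rho'\ge\rho/2$ and $(\rho-\rho')\sum_t\eta_t\le1$, we have $\Lambda_i'\ge\Lambda_i/(2e)$. By concavity, $\log(1+\Lambda_i')\ge\log(1+\Lambda_i)/(2e)$.

It remains to restrict the range. Let $E=L^2\zeta/\rho$. Since $\tilde f(w_1,z)=0$, every iterate satisfies $|\tilde f(w_t,z)|\le L^2\sum_j\eta_j<E$ for every $z$.

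Let $\Xi$ be the odd function whose derivative equals $1$ on $[0,E]$, decreases linearly to $0$ over the next interval of length $(\zeta+1)L^2/\rho$, and vanishes afterwards. Then $|\Xi|\le2E$, so the loss $2E+\Xi(\tilde f)$ takes values in $[0,4E]$. It is $L$-Lipschitz, and its smoothness constant is at most $\rho'+\rho/(\zeta+1)=\rho$. Hence the problem lies in $\mathcal{NC}^L_{\beta,\rho}$.

Near every possible iterate, this loss equals $2E+\tilde f$. It therefore has the same iterates and the same generalization gap as $\tilde f$. This proves Theorem 5. ∎
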